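# WHEN A FEW LABELS ARE ENOUGH: THE PRICE OF ORACLE PRECISION IN EXPOSURE AUDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exposure audit supplements a randomized network experiment with noisy measurements of who was exposed, because the exposure mechanism is known only to lie in a list of $M$ candidates. We ask how many such labels restore the root-$n$ precision available when the mechanism is known. Suppose no candidate reverses another, as holds for monotone mechanisms under independent assignment. The worst-case answer is then of order $\log^2M/\log\log M$ once the effective sample size exceeds $\log^3M$. This number does not grow with $n$, and it can be far too small to identify the mechanism. It follows from a minimax rate that is sharp, up to constants, simultaneously in the sample size, dependence, list size, label budget, and label noise. An explicit outcome screen brings the existing anytime-valid audit envelope to oracle-order width after $O(\log^2M)$ random probes. Without the screen, that envelope can need order $\sqrt n$ labels under every probing rule.

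## 1 INTRODUCTION

A platform randomizes which accounts send a message and wants to know the effect of receiving it. Several delivery rules are plausible, and they disagree about who received the message. Anonymous (2026) proposes to resolve this by auditing. The analyst probes receipt under chosen assignments, discards the rules that the labels contradict, and reports the hull of the remaining effect intervals. If only the true rule remains, the report is the interval of an oracle who knew the rule in advance.

That limit raises a budgeting question: how many labels are needed to come within a constant factor of the oracle? As the experiment grows, the oracle interval shrinks and ever smaller disagreements between candidates become relevant. One would therefore expect the audit to grow with the experiment. For the envelope just described, it can be forced to (Proposition 5.5).

An optimal audit need not grow at all, because outcomes can correct small errors in the mechanism. We construct an outcome test after which any two surviving candidates that disagree on a fraction $d$ of exposures give estimates within about $\sqrt{d\log M/n}$ of each other. Labels therefore only have to locate the mechanism to accuracy $d\approx1/\log M$. This takes order $\log^2M/\log\log M$ labels. The harder result is that no other use of the two data sources does better.

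The paper makes three contributions.

- **A sharp trade-off between units and labels.** We determine the minimax error for every sample size, list size, label budget, and noise level (Theorem 5.1).
- **The price of oracle precision.** We find the number of labels needed to reach the known-mechanism rate. In large experiments the lower bound already holds for monotone mechanisms under fair coin flips (Corollaries 5.2 and 5.3).
- **An explicit sequential report.** One outcome screen makes the existing envelope nearly label-optimal and preserves anytime validity. The saving can be superpolynomial (Theorem 5.4 and Proposition 5.5).

## 2 RELATED WORK

**Exposure audits.** Our model and the likelihood envelope come from Anonymous (2026). That paper bounds audit cost by the geometry of population targets. Its matching rates concern supplied, ordered targets under a common pre-audit law. We study the joint problem in which the outcomes of one finite experiment also inform the mechanism. Recent minimax theories for network experiments take the exposure model as given (Kandiros et al., 2026; Karwa & Airoldi, 2026).

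**Several candidate models.** Weinstein & Nevo (2026) obtain an estimator that is unbiased under any of several networks by using the units on which all of them agree. Our pair weights reduce to theirs for two nearby candidates. Cai & Low (2004) and Juditsky & Nemirovski (2020) estimate a linear functional over a union of $M$ convex models by combining pairwise estimators, at a logarithmic price in $M$. Our screen uses that idea, with comparisons in the style of Goldenshluger & Lepski (2011). The zero-label case of Theorem 5.1 is the design-based counterpart of this known price. Our subject is how labels remove it.

**Estimation with few labels.** Correcting a predictor on a labeled sample is the difference estimator (Cassel et al., 1976), developed for adaptive labeling by Zrnic & Candès (2024). Morimoto et al. (2025) first learn a classifier and then estimate a mean, assuming that learning converges nearly exponentially. Yan & Zhang (2022) audit a functional of a classifier from a known class. In these problems there is no separate randomized experiment that tests the candidates.

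**Tools.** Localization uses sequential tests (Wald, 1945) and an entropy argument familiar from Bayesian active learning (Naghshvar et al., 2013). Its logarithmic saving has an antecedent in exact learning (Hegedüs, 1995). The correction step uses randomized truncation of a series (Rhee & Glynn, 2015). The lower bound adapts soft covering (Han & Verdú, 1993) to an auditor who sees the codebook and chooses the channel adaptively.

## 3 CAUSAL MODEL AND AUDIT PRECISION

### 3.1 Mechanisms and target

There are $n$ units. An assignment $Z$ is drawn once from a known design on a finite set. The randomized senders need not be among the $n$ units. A mechanism $g$ gives each unit an exposure $g_i(z)\in\{0,1\}$. The analyst has a list $\mathcal G$ of at most $M\ge3$ mechanisms. Write $\pi_{ie}(g)=\mathbb P\{g_i(Z)=e\}$.

Fix $\pi\in(0,1/3]$ and $\alpha\in(0,1/4]$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$, and those denoted $C$, depend only on these two numbers. Logarithms are natural.

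**Assumption 3.1** (Complete list and sufficient exposure)**.** *For some $g^\star\in\mathcal G$ and fixed numbers $y_i(0),y_i(1)\in[-1,1]$, the observed outcomes are $Y_i=y_i\{g_i^\star(Z)\}$.*

The target is $\tau=n^{-1}\sum_i\{y_i(1)-y_i(0)\}$. Effects may vary arbitrarily across units.

**Assumption 3.2** (Overlap and local dependence)**.** *Every $\pi_{ie}(g)$ is at least $\pi$. The units can be partitioned into at most $\chi\le n$ classes, within each of which the vectors $(g_i(Z))_{g\in\mathcal G}$ are independent.*

The effective sample size is $m=n/\chi$.

**Assumption 3.3** (No reversal)**.** *For all $g,h\in\mathcal G$ and all $i$, $\mathbb P\{g_i(Z)=h_i(Z)\}\ge\pi$.*

This excludes pairs that nearly exchange "exposed" and "unexposed", such as the pair behind the sign nonidentification theorem of Anonymous (2026). It can be checked before the experiment.

For nondecreasing mechanisms under independent assignments, it follows from overlap. If two exposure probabilities are $p$ and $q$, the inequality of Harris (1960) bounds agreement below by $pq+(1-p)(1-q)\ge\pi$. Hop-radius and threshold rules are covered in this way.

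### 3.2 Audits and minimax radius

A probe $(i,z)$ returns $g_i^\star(z)$, flipped independently with known probability $\eta\in[0,1/2)$. An audit sees $(Z,Y)$, makes at most $N$ adaptive and possibly randomized probes, and returns an estimate $\hat\tau$.

**Definition 3.4** (Minimax radius)**.** *The radius of a design and list is the infimum of those $\varepsilon$ for which some audit has $\mathbb P(|\hat\tau-\tau|\le\varepsilon)\ge1-\alpha$ for every $g^\star\in\mathcal G$ and every $y$. Let $\mathfrak R$ be its supremum over designs and lists satisfying Assumptions 3.1–3.3, for given $n,\chi,M,N,\eta$.*

The results use the following quantities:

$$
L=\log M,\qquad s=1-2\eta,\qquad B=1+Ns^2,\qquad v=\frac1{(1+B/L)\log(e+B/L)}. \tag{1}
$$

The capacity of the label channel is of order $s^2$, so $B$ is the budget in information units. The number $v$ will be the accuracy to which this budget locates the mechanism, in the distance

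$$
d(g,h)=n^{-1}\sum_i\mathbb P\{g_i(Z)\ne h_i(Z)\}.
$$

## 4 SCREENED AUDITING

Each candidate has a Horvitz–Thompson estimate

$$
T_g=\frac1n\sum_iw_i^gY_i,\qquad w_i^g=\frac{g_i(Z)}{\pi_{i1}(g)}-\frac{1-g_i(Z)}{\pi_{i0}(g)}.
$$

The oracle reports $T_{g^\star}\pm r_\alpha$, where $r_\alpha=\pi^{-1}\sqrt{2\log(2/\alpha)/m}$. Three operations approximate this report.

**Screening with outcomes.** Fix $g,h$ and a unit $i$. Let $p_{ab}=\mathbb P\{g_i(Z)=a,h_i(Z)=b\}$, and let $J_{ab}$ be the indicator of that event divided by $p_{ab}$. Define

$$
w_i^{gh}=\begin{cases}
J_{11}-J_{00},&p_{11},p_{00}\ge\pi/2,\\
J_{10}+J_{01}-2J_{00},&p_{11}<\pi/2,\\
2J_{11}-J_{10}-J_{01},&p_{00}<\pi/2.
\end{cases} \tag{2}
$$

By overlap and no reversal, exactly one case applies, and each cell used has probability at least $\pi/2$.

The statistic $T_{gh}=n^{-1}\sum_iw_i^{gh}Y_i$ is symmetric in $g,h$. It is unbiased for $\tau$ if either candidate is true, so a true candidate should agree with all its pair statistics. With $L_\alpha=\log(2M/\alpha)$, keep

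$$
\mathcal S=\big\{g:\ |T_{gh}-T_g|\le b(d(g,h))\ \text{ for all }h\in\mathcal G\big\},\qquad
b(x)=\frac5\pi\left(\sqrt{\frac{xL_\alpha}m}+\frac{L_\alpha}m\right). \tag{3}
$$

**Localizing with labels.** Half the budget produces a candidate $\hat g$ within distance $\bar v\asymp v$ of the truth (Lemma B.2). Each uncertain probe is repeated under an asymmetric sequential test. The expected answer is accepted quickly, and only a surprising answer is confirmed at length.

**Correcting with labels.** The other half can estimate $T_{g^\star}-T_{\hat g}$ with mean squared error of order $v/B$ (Lemma B.3). The correction accounts for both the realized exposures and the unknown exposure probabilities.

**Final estimate.** If $B\le m/L$, report $T_g$ for any $g\in\mathcal S$ with $d(g,\hat g)\le\bar v$, or zero if there is none. If $B>m/L$, report the corrected value of $T_{\hat g}$.

## 5 MINIMAX PRECISION AND LABEL COMPLEXITY

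We first give the rate and then solve it for the budget. We then turn to sequential reporting and to the role of the assumptions. Appendices A–C contain the proofs.

### 5.1 What units and labels achieve together

**Theorem 5.1** (Minimax radius)**.** *For all $n\ge\chi\ge1$, $M\ge3$, $N\ge0$, and $\eta\in[0,1/2)$,*

$$
\mathfrak R^2\asymp\frac1m+\frac{v}{B+m/L}. \tag{4}
$$

The first term is the oracle's error. In the second, $v$ is the disagreement left after localization, and $B+m/L$ is the information available to correct it. In the worst case, the experiment is worth $m/\log M$ labels for correction and adds nothing to the localization factor.

For $m\ge L^2$ the rate has three regimes.

| Budget | Order of $\mathfrak R^2$ | Attained by |
|---|---|---|
| $B\le L$ | $\dfrac Lm$ | Screening |
| $L\le B\le m/L$ | $\dfrac1m+\dfrac{L^2}{mB\log(e+B/L)}$ | Localization and screening |
| $B\ge m/L$ | $\dfrac1m+\dfrac{L}{B^2\log(e+B/L)}$ | Localization and correction |

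The first $\log M$ labels do not improve the worst-case order. In the middle regime, units and labels enter the excess error through their product.

The lower bound uses a list in which each candidate reroutes a rare set of receivers. A small effect on those receivers is hidden in the outcomes unless their routing is known. The labels find too few of them to estimate the effect directly. The two sources together also carry less than $\log M$ nats about the mechanism, which prevents the auditor from exploiting the finiteness of the list.

### 5.2 How many labels recover the oracle rate?

Let $N_A$ be the least $N$ for which $\mathfrak R\le A/\sqrt m$.

**Corollary 5.2** (Price of oracle precision)**.** *For every sufficiently large fixed $A$, with constants also depending on $A$,*

$$
1+N_As^2\asymp\min\left\{\frac{L^2}{\log(e+L)},\ \sqrt{\frac{mL}{\log(e+m/L)}},\ m\right\}. \tag{5}
$$

*In particular, for large $M$ and every $m\ge\log^3M$,*

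$$
N_A\asymp\frac{\log^2M}{(1-2\eta)^2\log\log M}. \tag{6}
$$

Beyond $m=\log^3M$, enlarging the experiment improves precision without enlarging the audit. Simple delivery rules already require this many labels.

**Corollary 5.3** (Monotone mechanisms)**.** *Statement (6) remains true when designs are restricted to independent fair coins and lists to nondecreasing mechanisms.*

### 5.3 Anytime-valid reporting

Let $\mathcal L_t(g)$ be the likelihood of the first $t$ labels. With uniform weights and $\delta\in(0,1)$, the retention rule of Anonymous (2026) is

$$
\mathcal V_t=\Big\{h:\ \mathcal L_j(h)>\frac{\delta}{|\mathcal G|}\sum_g\mathcal L_j(g)\ \text{ for all }j\le t\Big\}.
$$

Define the *screened envelope* $\mathcal C_t$ as the hull of the intervals $T_g\pm r_\alpha$ over $g\in\mathcal V_t\cap\mathcal S$.

**Theorem 5.4** (Screened envelope)**.** *Under Assumptions 3.1–3.3 and any predictable probing rule,*

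$$
\mathbb P\{\tau\in\mathcal C_t\text{ for all }t\}\ge1-2\alpha-\delta.
$$

*Suppose each probe uses an independent uniform unit and a fresh draw from the design. Then for each $N\ge1$, with probability at least $1-\delta$, the width of $\mathcal C_N$ is at most*

$$
2r_\alpha+2b\left(\frac{6\log(M/\delta)}{Ns^2}\right). \tag{7}
$$

For fixed $\delta$ and $m\ge L^2$, this width is $O(m^{-1/2})$ once $Ns^2\ge L^2$. Random probing thus loses at most the factor $\log\log M$ in (6). Given the pair probabilities, the screen takes $O(nM^2)$ operations and is computed once.

### 5.4 Why screening and no reversal are needed

**Proposition 5.5** (Two obstructions)**.** *Let $K\ge2$ divide $n$. Take $M=K+1$, $\chi=1$, independent fair coins, and exact labels.*

*(a) There is a monotone list with the following property. Take any candidate intervals that cover all the targets $\mathbb ET_g$ simultaneously with probability $1-\alpha$. For some truth and every probing rule, with probability at least $1-\alpha$, their hull over $\mathcal V_t$ has width at least $2/K$ for all $t<K$.*

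*(b) There is a list satisfying Assumptions 3.1 and 3.2, but not 3.3, whose radius is at least $2/K$ whenever $N\le K/4$.*

Take $K$ to be a small multiple of $\sqrt n$. In (a), the unscreened envelope needs order $\sqrt n$ labels to reach oracle-order width, while the screened envelope needs $O(\log^2n)$. In (b), every audit needs order $\sqrt n$ labels.

## 6 DISCUSSION

Labels can serve two purposes with very different costs. When candidates reverse one another, labels must find reversals that leave no trace in the outcomes, and the audit can be forced to grow with the required precision. Otherwise labels only have to remove the price of searching through the list, and a polylogarithmic number suffices. Assumption 3.3 lets the analyst certify the second situation from the design and the list alone.

## 7 LIMITATIONS

The rates are worst-case over lists, and a particular list may be much easier. Dependence on overlap and confidence level is not optimized. The upper bounds assume a complete list, a calibrated symmetric channel, and the ability to probe any receiver under any assignment in the design's support. The procedure that gains the factor $\log\log M$ comes from a finite minimax argument and is not claimed to be efficient. The paper contains no experiments.

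# APPENDICES

## A AUXILIARY FACTS

We use the coloring inequalities of Janson (2004) in the following form.

**Lemma A.1** (Concentration under coloring)**.** *Let $X_i$ be a centered function of $(g_i(Z))_{g\in\mathcal G}$, with $|X_i|\le a$ and $n^{-1}\sum_i\mathbb EX_i^2\le\sigma^2$. Under Assumption 3.2, for $x>0$,*

$$
\mathbb P\Big\{\Big|n^{-1}\sum_iX_i\Big|>\sqrt{2\sigma^2x/m}+ax/(3m)\Big\}\le2e^{-x}.
$$

*If Assumption 3.1 also holds, then $\mathbb P\{|T_{g^\star}-\tau|>r_\alpha\}\le\alpha$.*

*Proof.* Apply Hölder's inequality across the $\chi$ classes and Bernstein's moment bound within each class. For $0<\lambda<3/(\chi a)$, this gives

$$
\log\mathbb Ee^{\pm\lambda\sum_iX_i}\le\frac{\chi n\sigma^2\lambda^2}{2(1-\chi a\lambda/3)}.
$$

Chernoff's method yields the first claim. For the second, $\mathbb ET_{g^\star}=\tau$ and $|w_i^{g^\star}Y_i|\le1/\pi$. The same argument with Hoeffding's lemma bounds the probability of a deviation $x$ by $2\exp(-m\pi^2x^2/2)$. □

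**Lemma A.2** (Asymmetric test)**.** *Suppose $s\le1/2$. Fix a probe, a reference answer, and $p\in(0,1]$. Let $D$ indicate that the true answer differs from the reference. Repeat the probe until the log-likelihood ratio of $D=1$ to $D=0$ leaves $(-\log8,\log(8/p))$, and let $W$ indicate an upper exit. The known constants $a_j=\mathbb P(W=1\mid D=j)$ satisfy*

$$
a_0\le p/8,\qquad a_1\ge7/8.
$$

*If $D$ is random with $\mathbb ED\le p$, the expected number of labels is at most $2/s^2$.*

*Proof.* Ville's inequality, applied to the likelihood ratio and to its reciprocal, gives the bounds on $a_0$ and $a_1$.

The increments have magnitude $\ell=\log\{(1+s)/(1-s)\}\le\log3$. Their mean has magnitude $s\ell\ge2s^2$. Wald's identity at bounded times, followed by monotone convergence, bounds the expected length given $D$ by

$$
\frac{\log24+D\log(1/p)}{2s^2}.
$$

Average over $D$ and use $p\log(1/p)\le1/e$. □

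## B PROOFS OF THE UPPER BOUNDS

### B.1 Screening, localization, and correction

**Lemma B.1** (Screening)**.** *We have $\mathbb P(g^\star\in\mathcal S)\ge1-\alpha$. For all $g,h\in\mathcal S$,*

$$
|T_g-T_h|\le2b(d(g,h)).
$$

*Proof.* The second claim follows from (3) and $T_{gh}=T_{hg}$.

For the first, fix $g=g^\star$ and $h$. In every case of (2),

$$
\mathbb E[w_i^{gh}\mathbf 1\{g_i(Z)=1\}]=1,\qquad \mathbb E[w_i^{gh}\mathbf 1\{g_i(Z)=0\}]=-1.
$$

Equivalently, $\mathbb E[w_i^{gh}\mid g_i(Z)]=w_i^g$. Since $Y_i$ is a function of $g_i(Z)$, the variable $X_i=(w_i^{gh}-w_i^g)Y_i$ is centered. Moreover,

$$
|X_i|\le5/\pi,\qquad \mathbb EX_i^2\le\mathbb E(w_i^{gh})^2-\mathbb E(w_i^g)^2.
$$

Put $d_i=p_{10}+p_{01}$. In the first case of (2), the last difference equals

$$
\frac{p_{10}}{p_{11}\pi_{i1}(g)}+\frac{p_{01}}{p_{00}\pi_{i0}(g)}\le\frac{2d_i}{\pi^2}.
$$

In the other two cases $d_i\ge\pi$, and $\mathbb E(w_i^{gh})^2\le12/\pi\le12d_i/\pi^2$.

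Apply Lemma A.1 with $\sigma^2=12d(g,h)/\pi^2$ and $x=L_\alpha$. The comparison with $h$ fails with probability at most $\alpha/M$. A union bound over $h$ completes the proof. □

**Lemma B.2** (Localization)**.** *Suppose $s\le1/2$. There is a procedure that ignores $(Z,Y)$, uses at most $N/2$ labels, and returns $\hat g\in\mathcal G$ such that, for every truth,*

$$
\mathbb P\{d(\hat g,g^\star)>\bar v\}\le\alpha,\qquad \bar v=\min\{1,Cv\}.
$$

*Proof.* Choose $C_1\ge2$ with $C_1/(2+\log C_1)\ge192/\alpha$. Set $v_0=C_1v$ and $\bar v=\min\{1,4v_0/\alpha\}$. If $v_0>1/4$, then $\bar v=1$ and there is nothing to prove. Assume $v_0\le1/4$.

*A procedure for a given prior.* Let $g^\star$ have an arbitrary prior. While some probe has a less likely answer whose posterior probability $p$ exceeds $v_0$, run Lemma A.2 on it. Use parameter $p\le1/2$, take the other answer as the reference, and update the posterior afterward. Each such phase uses at most $2/s^2$ labels in conditional expectation.

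Within a phase, $\mathbb P(W=1)\le9p/8$. Writing $\mathrm{kl}$ for binary relative entropy, the conditional mutual information satisfies

$$
I(D;W)\ge p\,\mathrm{kl}(7/8,\,9p/8)\ge p\left\{\tfrac78\log(1/p)-0.48\right\}\ge\tfrac16p\log(1/p)\ge\tfrac16v_0\log(1/v_0).
$$

The third inequality uses $p\le1/2$. The fourth uses concavity and $v_0\le1/4$.

Each phase lowers the expected posterior entropy by at least this amount, and the initial entropy is at most $L$. The expected total number of labels is therefore at most

$$
\frac{12L}{s^2v_0\log(1/v_0)}. \tag{8}
$$

At termination, draw $\hat g$ from the posterior. On each probe it disagrees with $g^\star$ with conditional probability at most $2v_0$. By Markov's inequality, $\mathbb P\{d(\hat g,g^\star)>\bar v\}\le\alpha/2$.

*The budget.* Put $x=B/L$. Since $v\le1/8$, we have $x\ge2$. Hence

$$
Ns^2\ge B/2,\qquad Bv\ge\frac{L}{2\log(e+x)}.
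$$

Also $\log(e+x)\le\log(e/v)\le(2+\log C_1)\log(1/v_0)$. Combining these bounds,

$$
Ns^2v_0\log(1/v_0)\ge\frac{C_1L}{4(2+\log C_1)}\ge\frac{48L}{\alpha}.
$$

Thus (8) is at most $\alpha N/4$. Stopping with an arbitrary output before the count exceeds $N/2$ adds at most $\alpha/2$ to the failure probability.

*Removing the prior.* For every prior, we have a procedure within budget whose average failure probability is at most $\alpha$. There are finitely many truths and finitely many deterministic procedures within budget. Von Neumann's minimax theorem gives a mixture of these procedures whose failure probability is at most $\alpha$ for every truth. □

**Lemma B.3** (Correction)**.** *Suppose $s\le1/2$, and fix $g\in\mathcal G$ with $d(g,g^\star)\le\bar v\le1$. Given $(Z,Y)$, one can generate a variable $X$ such that*

$$
\mathbb E[X\mid Z]=T_{g^\star}-T_g,\qquad \mathbb EX^2\le C\bar v,
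$$

*using at most $C/s^2$ labels in expectation. The last two expectations include averaging over $Z$.*

*Proof.* We construct two unbiased estimates and combine them.

*Disagreements.* Let $D_i(z)=g_i^\star(z)-g_i(z)$. Run Lemma A.2 at $(i,z)$ with reference $g_i(z)$ and parameter $\bar v$. Set

$$
\hat D_i(z)=\{1-2g_i(z)\}\frac{W-a_0}{a_1-a_0}.
$$

This is unbiased for $D_i(z)$. Since $a_1-a_0\ge3/4$, its second moment is at most $2\{|D_i(z)|+\bar v\}$.

*Reciprocal probabilities.* Fix $i,e$ and write $p_e=\pi_{ie}(g^\star)$. Take a label for unit $i$ at a fresh design draw, subtract $\eta$, and divide by $s$. The result has mean $p_1$ and variance at most $1/(4s^2)$.

Average $\lceil1/(2\pi s^2)\rceil$ such values, and subtract the average from one if $e=1$. This gives a variable $V$ with

$$
\mathbb EV=1-p_e,\qquad \mathbb EV^2\le(1-\pi)^2+\pi/2\le1-\pi.
$$

Draw $J$ with $\mathbb P(J=j)=q_j=(\pi/2)(1-\pi/2)^j$ for $j\ge0$. Using independent copies of $V$, set $G_{ie}=V_1\cdots V_J/q_J$. Then

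$$
\mathbb EG_{ie}^2\le\sum_{j\ge0}\frac{(1-\pi)^j}{q_j}\le\frac4{\pi^2},\qquad \mathbb EG_{ie}=\sum_{j\ge0}(1-p_e)^j=\frac1{p_e}.
$$

Its expected cost is at most $C/s^2$.

*Combination.* Let $Z'$ be an independent design draw and put $e=g_i(Z)$. Direct subtraction gives

$$
w_i^{g^\star}-w_i^g=D_i(Z)\Big(\frac1{p_0}+\frac1{p_1}\Big)-\frac{\mathbb ED_i(Z')}{p_e\,\pi_{ie}(g)}.
$$

Draw a uniform unit $I$ and put $e=g_I(Z)$. With fresh labels for each ingredient, set

$$
X=Y_I\left\{\hat D_I(Z)(G_{I0}+G_{I1})-\hat D_I(Z')\frac{G_{Ie}}{\pi_{Ie}(g)}\right\}.
$$

Given $(I,Z,Z')$, the disagreement estimates are independent of the reciprocal estimates. This proves the claim about the mean.

Both $\mathbb E|D_I(Z)|$ and $\mathbb E|D_I(Z')|$ equal $d(g,g^\star)\le\bar v$. This gives the second-moment bound and, by Lemma A.2, the cost bound. □

### B.2 Proof of the upper bound in Theorem 5.1

Write $\Psi=v/(B+m/L)$. If $s>1/2$, add independent flips to make $s=1/2$. This changes $B$ and $\Psi$ by at most constant factors.

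Apply each lemma with $\alpha/5$ in place of $\alpha$. Outside two failure events,

$$
|T_{g^\star}-\tau|\lesssim m^{-1/2},\qquad d(\hat g,g^\star)\le\bar v.
$$

*Case $B\le m/L$.* Here $L\le m$ and $vL/m\le2\Psi$. If $g^\star\in\mathcal S$, the final estimate is $T_g$ for some $g\in\mathcal S$ with $d(g,g^\star)\le2\bar v$. Lemma B.1 gives

$$
|T_g-T_{g^\star}|\lesssim\sqrt{vL/m}+L/m.
$$

If $m\ge L^2$, the last term is at most $m^{-1/2}$. Otherwise $B<L$, so $v\ge1/3$ and $L/m\le\sqrt{3vL/m}$.

*Case $B>m/L$.* Here $v/B\le2\Psi$. The candidate $\hat g$ is independent of $Z$, so Lemma B.3 applies conditionally on it. Add to $T_{\hat g}$ the average of $k=\lfloor cB\rfloor$ copies of $X$, independent given $(Z,\hat g)$, where $c\le1/2$ is a small constant.

If $k\ge1$, then $B\le2Ns^2$, and the expected cost is at most $2CcN$. For small $c$, the cost exceeds $N/2$ with probability at most $\alpha/5$. Abort before that happens. By Chebyshev's inequality, the average is within $C\sqrt{v/B}$ of $T_{g^\star}-T_{\hat g}$, except with probability $\alpha/5$.

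If $k=0$, then $B$ is bounded and $\Psi$ is bounded below. The estimate zero then suffices. □

### B.3 Proof of Theorem 5.4

Under the truth, the mixture likelihood divided by $\mathcal L_t(g^\star)$ is a nonnegative supermartingale starting at one. By Ville's inequality, $g^\star\in\mathcal V_t$ for all $t$ with probability at least $1-\delta$. Lemmas A.1 and B.1 and a union bound give coverage.

Membership $h\in\mathcal V_N$ implies $\mathcal L_N(h)/\mathcal L_N(g^\star)>\delta/M$. For independent random probes, with $d=d(h,g^\star)$,

$$
\mathbb E\sqrt{\mathcal L_N(h)/\mathcal L_N(g^\star)}=\big\{1-d(1-\sqrt{1-s^2})\big\}^N\le e^{-Nds^2/2}.
$$

If $d>3\log(M/\delta)/(Ns^2)$, Markov's inequality gives $\mathbb P(h\in\mathcal V_N)\le\delta/M$. So with probability at least $1-\delta$, the set $\mathcal V_N$ has diameter at most $6\log(M/\delta)/(Ns^2)$. Lemma B.1 then yields (7). □

## C PROOFS OF THE LOWER BOUNDS AND LABEL COUNTS

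In Sections C.1 and C.2, the constants $C$ are universal.

### C.1 Adaptive measurement of rare types

**Lemma C.1** (Rare types)**.** *Let $U_1,\dots,U_K\in\{0,\dots,r\}$ be independent, with $\mathbb P(U_k\ne0)\le2\nu$ and $0<\nu\le1/12$. Let $\mathcal A$ record $N$ adaptive readings. Each reading is a binary function of one $U_k$, flipped independently with probability $\eta$. Then*

$$
I(U;\mathcal A)\le CNs^2\nu\log(r/\nu). \tag{9}
$$

*For any functions $f_k$ with $f_k(0)=0$ and $|f_k|\le\rho$,*

$$
\sum_k\operatorname{Var}\big(\mathbb E[f_k(U_k)\mid\mathcal A]\big)\le CNs^2\nu\rho^2. \tag{10}
$$

*Proof.* We enlarge the record by revealing some types, which can only increase both left sides. The likelihood factorizes over $k$, so the types remain independent given the record. Let $p_k$ be the current posterior probability that $U_k\ne0$.

*The revelation rule.* Suppose first that $s\le1/2$. Reveal $U_k$ as soon as $p_k>4\nu$. A reading multiplies each posterior probability by a factor within $4s$ of one. So a reading of an unrevealed type changes $p_k$ by at most $16s\nu$, and $p_k\le12\nu$ just before revelation.

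Stop each martingale $p_k$ when it first exceeds $4\nu$. The expected squared displacements of these martingales sum to at most $N(16s\nu)^2$. Each revealed type has displacement at least $2\nu$. The expected number of revelations is therefore at most $64Ns^2$.

If $s>1/2$, instead reveal each type before its first reading. There are at most $N\le4Ns^2$ revelations, each with $p_k\le2\nu$, and no unrevealed type is ever read.

In both cases, readings of revealed types carry no further information.

*Information.* Compare the law of a reading with its law under type zero. A reading of an unrevealed type has conditional information at most

$$
p_k\,s\log\frac{1+s}{1-s}\le16\nu s^2.
$$

A revelation has conditional entropy at most $p_k\log(er/p_k)\le12\nu\log(r/\nu)$. The chain rule gives (9).

*Posterior means.* A reading of an unrevealed type changes the posterior mean of $f_k(U_k)$ by at most $16s\nu\rho$. A revelation has conditional variance at most $12\nu\rho^2$. Neither affects the other types. Summing expected squared martingale increments gives (10). □

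### C.2 Proof of the lower bound in Theorem 5.1

**Step 1: reductions.** It suffices to treat $\chi=1$. For general $\chi$, take an experiment with $\lfloor n/\chi\rfloor$ independent units, and replace each unit by $\chi$ copies with identical exposures and outcomes. Give the remaining units zero outcomes and known, independent fair-coin exposures. The copies supply no new information, and the target is multiplied by a factor in $[1/2,1]$. From now on $m=n$.

Every experiment has radius at least $1/(4\sqrt n)$. To see this, fix $g^\star$ and let all the $y_i(e)$ be independent uniform signs. Given all observations, $n\tau$ is a known number plus a sum of $n$ independent signs. The atoms of that sum are spaced two apart and have mass at most $\min\{1/2,n^{-1/2}\}$. An interval of half-length $\sqrt n/4$ therefore has probability at most $1/2$.

We may thus assume $\Psi=v/(B+n/L)\ge C_0/n$. We will choose a small constant $c\le1/12$ first and the large constant $C_0$ afterward. The assumption and (1) give

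$$
vL\ge C_0,\qquad vn\ge C_0,\qquad B\le L^2,\qquad 1/3\le vB\le L. \tag{11}
$$

Here $vB\le L$ follows from (1), and then $B\le L/v\le L^2$. The bound $vB\ge1/3$ follows from $vB\ge\min(B,L)/\{2\log(e+B/L)\}$. Since $v\le1$, we also have $L\ge C_0$.

**Step 2: design and list.** Each unit has $r$ private senders, with assignments $X_{i1},\dots,X_{ir}\in\{\pm1\}$ independent across units. We treat two designs together.

- *Design I:* $r=4$, and a uniformly chosen pair of senders is positive.
- *Design II:* $r=\lceil L\rceil$, and all signs are independent and fair. This design is used only when $B\ge L^{3/2}$.

In both designs each sign is fair, and any two signs of a unit agree with probability at least $1/3$. Also

$$
\mathbb E\Big(\frac1r\sum_jX_{ij}\Big)^2\le\frac1L,\qquad \log r\le2\log(e+B/L). \tag{12}
$$

Design I proves the theorem. Design II is needed for Corollary 5.3.

Set

$$
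K=\min\{n,\lceil6L^3\rceil\},\quad n_0=\lfloor n/K\rfloor,\quad \nu=cv,\quad \rho^2=\frac c{vB},\quad \lambda^2=\frac c{v(B+K/L)}.
$$

By (11),

$$
\lambda\le\rho\le\tfrac12,\qquad K\nu\lambda^2\le c^2L,\qquad B\nu\rho^2=c^2,\qquad K\nu\ge cC_0. \tag{13}
$$

If $K<n$, then also $K\ge6L^3$ and $\lambda^2/\rho^2\le1/6$.

Form $K$ blocks of $n_0$ units. A type vector $u\in\{0,\dots,r\}^K$ defines a mechanism: unit $i$ in block $k$ is exposed exactly when $X_{i,\max(u_k,1)}=1$. Leftover units follow sender 1 and have zero outcomes. All these mechanisms are monotone, and any list of them satisfies Assumptions 3.2 and 3.3.

Let $\mu$ be the product law under which each type is zero with probability $1-\nu$ and is otherwise uniform on $\{1,\dots,r\}$. Consider the sets

$$
\Big\{u:\sum_kf_k(u_k)>0\Big\}, \tag{14}
$$

where the $f_k$ are arbitrary real functions. These are the positivity sets of a vector space of dimension at most $K(r+1)\le CL^4$, so their VC dimension is at most $CL^4$.

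For a class of VC dimension $V$, the empirical law of $M$ independent draws has expected uniform error at most $C\sqrt{V/M}$ (Vershynin, 2018, Theorem 8.3.23). Hence there are $M$ type vectors whose empirical law $\hat\mu$ differs from $\mu$ by at most

$$
\gamma=CL^2/\sqrt M
$$

on every set (14). Their mechanisms form the list. The list is fixed before the audit is chosen.

**Step 3: two priors with separated targets.** For units in the blocks, let $y_i(1)=\xi_i$ and $y_i(0)=-\xi_i$, with $\xi_i\in\{\pm1\}$. For the sign vector of one block, put

$$
F(\xi)=n_0^{-1/2}\sum_i\xi_i,\qquad \phi(\xi)=\max\{-\rho,\min(\rho,\lambda F(\xi))\}.
$$

The function $\phi$ is odd and bounded by $1/2$. Thus $1+\phi$ is a probability density relative to the uniform law.

Draw the types $U$, and then draw the blocks of $\xi$ independently, all independently of the assignment.

- Under *hypothesis 0*, every block is uniform.
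- Under *hypothesis 1*, blocks of type zero are uniform, and the other blocks have density $1+\phi$.

If $K=n$, then $|F|=1$ and $\phi=\lambda F$. If $K<n$, then $\mathbb EF^4\le3$ gives $\mathbb E[F^2\mathbf 1\{\lambda|F|>\rho\}]\le3\lambda^2/\rho^2\le1/2$. In both cases, under the uniform law,

$$
\mathbb E[F\phi]\ge\frac\lambda2,\qquad \mathbb E\phi^2\le\lambda^2,\qquad \mathbb E(\phi-\lambda F)^2\le\frac{3\lambda^4}{\rho^2}\mathbf 1\{K<n\}. \tag{15}
$$

Let $\Delta=2K\nu\sqrt{n_0}\,\mathbb E[F\phi]/n$. Since $Kn_0\ge n/2$,

$$
\Delta^2\ge\frac{c^3vK}{2n(B+K/L)}\ge\frac{c^3\Psi}4. \tag{16}
$$

The last inequality is immediate when $K=n$. When $K<n$, it follows from $K/L\ge B$ and $\Psi\le vL/n$.

Given $U$, the target $\tau=2n^{-1}\sum_i\xi_i$ has variance at most $6/n$. Its conditional mean is zero under hypothesis 0. Under hypothesis 1 it is $\Delta\,\#\{k:U_k\ne0\}/(K\nu)$.

The event $\#\{k:U_k\ne0\}>K\nu/2$ has the form (14). By Chebyshev's inequality, its $\hat\mu$-probability is at least $1-4/(K\nu)-\gamma$. Also $n\Delta^2\ge c^3C_0/4$. For large $C_0$ and $U\sim\hat\mu$, a second use of Chebyshev's inequality gives

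$$
\mathbb P_0(\tau\le\Delta/8)\ge0.95,\qquad \mathbb P_1(\tau\ge3\Delta/8)\ge0.95. \tag{17}
$$

Now fix an audit, and extend it arbitrarily to histories that are impossible under the list. Let $O$ be its transcript, including $(Z,Y)$. Under hypothesis $a$, write $P_a$ for the law of $O$ when $U\sim\hat\mu$, and $Q_a$ for its law when $U\sim\mu$.

Steps 4 and 5 condition on the audit's random seed, so the transcript space is finite. Their bounds are uniform in the seed.

**Step 4: $Q_0$ and $Q_1$ are close.** Define $\phi_k(0)=0$ and

$$
\phi_k(j)=\phi\big((Y_iX_{ij})_{i\in\text{block }k}\big),\qquad 1\le j\le r.
$$

The joint likelihood ratio of $(U,O)$ between the two hypotheses is $\prod_k\{1+\phi_k(U_k)\}$. Under $Q_0$, the types are independent given $O$. Therefore

$$
\frac{Q_1(O)}{Q_0(O)}=\prod_k(1+\bar\phi_k),\qquad \bar\phi_k=\mathbb E_{Q_0}[\phi_k(U_k)\mid O].
$$

Each $\bar\phi_k$ has $Q_0$-mean zero and magnitude at most $1/2$. Since $-\log(1+x)\le-x+x^2$ on that range,

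$$
\mathrm{KL}(Q_0\|Q_1)\le\sum_k\mathbb E_{Q_0}\bar\phi_k^2.
$$

Under $Q_0$, the outcomes in the blocks are independent uniform signs, independent of $(U,Z)$. Hence

$$
\mathbb E_{Q_0}[\bar\phi_k\mid Z,Y]=\frac\nu r\sum_{j=1}^r\phi_k(j).
$$

Split $\phi$ into $\lambda F$ and the clipping remainder. The linear part of $r^{-1}\sum_j\phi_k(j)$ is

$$
\lambda n_0^{-1/2}\sum_{i\in\text{block }k}Y_i\Big(r^{-1}\sum_jX_{ij}\Big).
$$

By (12), its second moment is at most $\lambda^2/L$. Bound the remainder by Jensen's inequality and (15). Using (11) and (13),

$$
\sum_k\mathbb E\big(\mathbb E[\bar\phi_k\mid Z,Y]\big)^2
\le\frac{2K\nu^2\lambda^2}L+\frac{6(K\nu\lambda^2)^2}{K\rho^2}\mathbf 1\{K<n\}
\le2c^2+c^3.
$$

Given $(Z,Y)$, every probe is a noisy binary function of at most one type. By (10),

$$
\sum_k\operatorname{Var}(\bar\phi_k\mid Z,Y)\le CB\nu\rho^2=Cc^2.
$$

Thus $\mathrm{KL}(Q_0\|Q_1)\le Cc^2$. For small $c$, Pinsker's inequality gives $\mathrm{TV}(Q_0,Q_1)\le0.1$.

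**Step 5: $P_a$ and $Q_a$ are close.** Fix $a\in\{0,1\}$, and let $I_a=I(U;O)$ when $U\sim\mu$.

Compare the outcome law given $(U,Z)$ with the uniform law. Bounding relative entropy by chi-square divergence gives

$$
I(U;Z,Y)\le K\nu\,\mathbb E\phi^2\le c^2L.
$$

Given $(Z,Y)$, the types are independent. Each is nonzero with probability at most $3\nu/2$, because $|\phi_k|\le1/2$. So (9) applies to the labels. By (1) and (12),

$$
\log(r/\nu)\le\{4+\log(1/c)\}\log(e+B/L),\qquad Bv\log(e+B/L)\le L.
$$

The chain rule now yields

$$
I_a\le Cc\log(e/c)\,L. \tag{18}
$$

For a transcript $o$ with $Q_a(o)>0$, let $\Lambda_o(u)=\mathbb P_a(o\mid U=u)/Q_a(o)$. The transcript determines which probes were made. Hence $\Lambda_o$ is a product of nonnegative functions of the individual $u_k$, however the probes were chosen.

Its superlevel sets at positive levels therefore have the form (14). To see this, take logarithms and replace $\log0$ by a sufficiently negative number.

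Put $H=M^{1/4}$. Integrating over levels in $(0,H)$ and using $\int\Lambda_o\,d\mu=1$, we obtain

$$
\frac{P_a(o)}{Q_a(o)}=\int\Lambda_o\,d\hat\mu
\ \ge\ \int\min(\Lambda_o,H)\,d\mu-H\gamma
\ \ge\ 1-\int\Lambda_o\mathbf 1\{\Lambda_o>H\}\,d\mu-H\gamma.
$$

Since $\mathrm{TV}(P_a,Q_a)=\sum_oQ_a(o)\{1-P_a(o)/Q_a(o)\}_+$, it follows that

$$
\mathrm{TV}(P_a,Q_a)\le\mathbb P\{\Lambda_O(U)>H\}+H\gamma,
$$

where $(U,O)$ has its joint law with $U\sim\mu$.

The variable $\log\Lambda_O(U)$ has mean $I_a$. Its negative part has mean at most $1/e$, because $x\log(1/x)\le1/e$. Markov's inequality for its positive part gives

$$
\mathrm{TV}(P_a,Q_a)\le\frac{4(I_a+1)}L+CL^2e^{-L/4}.
$$

By (18) and $L\ge C_0$, this is at most $0.1$ for small $c$ and large $C_0$.

**Step 6: conclusion.** Steps 4 and 5 give $\mathrm{TV}(P_0,P_1)\le0.3$.

Suppose the audit had radius below $\Delta/8$ with coverage at least $3/4$. By (17), the event $\{\hat\tau<\Delta/4\}$ would have probability at least $0.7$ under $P_0$ and at most $0.3$ under $P_1$. This contradicts the bound on total variation.

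Hence $\mathfrak R\ge\Delta/8$, and (16) gives $\mathfrak R^2\gtrsim\Psi$. Together with Step 1, this proves the lower bound. □

### C.3 Proofs of Corollaries 5.2 and 5.3

Put $x=B/L$. By Theorem 5.1, $m\mathfrak R^2\asymp1+m\Psi$. Since $(1+x)\log(e+x)\asymp1+x\log(e+x)$,

$$
\frac1{m\Psi}\asymp\frac1L+\frac{x\log(e+x)}L+\frac{x^2\log(e+x)}{m/L}+\frac Bm.
$$

Thus $m\Psi$ is bounded exactly when one of these four terms is bounded below. For $j\in\{1,2\}$, the condition $x^j\log(e+x)\gtrsim y$ is equivalent to $x^j\gtrsim y/\log(e+y)$. The last three terms are therefore bounded below exactly when, respectively,

$$
B\gtrsim\frac{L^2}{\log(e+L)},\qquad B\gtrsim\sqrt{\frac{mL}{\log(e+m/L)}},\qquad B\gtrsim m.
$$

If the term $1/L$ is bounded below, the first of these conditions holds because $B\ge1$.

Increasing $N$ by one increases $B$ by at most one, and the minimum in (5) is bounded below by a positive constant. This proves (5). When $m\ge L^3$, the first entry is the smallest up to a constant factor, which gives (6).

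For Corollary 5.3, the upper bound is inherited. Design II uses independent fair coins and monotone mechanisms. By Section C.2, it gives the lower bound in (4) whenever $B\ge L^{3/2}$.

Given $A$, take $B$ within one of $c'L^2/\log(e+L)$, with $c'$ small. For large $M$ this exceeds $L^{3/2}$. When $m\ge L^3$, the calculation above shows that the radius exceeds $A/\sqrt m$. The radius is nonincreasing in $N$, so every smaller budget also fails. □

### C.4 Proof of Proposition 5.5

Give each unit two independent fair assignments $Z_{i1},Z_{i2}\in\{0,1\}$, and split the units into $K$ equal blocks. Let $g_i^0(z)=z_{i1}$. Under $g^0$, take $y_i(1)=1$ and $y_i(0)=-1$, so that $\tau=2$.

(a) Let $g^k$ use $z_{i2}$ on block $k$ and agree with $g^0$ elsewhere. Under $g^0$,

$$
\mathbb ET_{g^0}=2,\qquad \mathbb ET_{g^k}=2-2/K.
$$

Before time $K$, some block $k$ has not been probed. Both $g^0$ and $g^k$ have had likelihood one at every step, so both are retained. On the simultaneous coverage event, the hull contains both targets.

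(b) Let $g^k$ instead use $1-z_{i1}$ on block $k$, and under $g^k$ exchange the two potential outcomes on that block. The law of $(Z,Y)$ is unchanged, while the target becomes $2-4/K$.

Under $g^0$, some block $k$ is probed with probability at most $N/K\le1/4$. The transcripts under $g^0$ and $g^k$ can be coupled to agree until that block is probed, so their total variation distance is at most $1/4$. A radius below $2/K$ with coverage $3/4$ would require a distance of at least $1/2$. □
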